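# Sharing the KV Cache Costs Loops: Worst-Case Lower Bounds for Looped Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped language model that runs $T$ loops stores $T$ key–value (KV) entries per token. Many methods keep fewer, often with little measured loss. We prove that this cannot be lossless in general. For fixed $T$ and long enough contexts, we give explicit multi-hop tasks that a one-layer block solves in $T$ loops. We compare it with any decoder that answers every prompt correctly while keeping $s$ entries' worth of cache at each position. (i) If $s<T-2$, the decoder needs more than $T$ sequential attention steps. (ii) If $s=o(T)$, it needs $(2-o(1))T$ steps. (iii) If $s$ is constant, it needs $\Omega(T\log T)$ steps; here the looped model has many query heads sharing one KV head. The tasks depend on $T$ and $s$. The bounds use no complexity conjecture. Cache entries may be arbitrary functions of the prefix, and the raw prompt is available for free. Attention must have finite precision, with at most $n^\delta$ bits of running state at context length $n$, for a constant $\delta>0$ depending on the task.

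## 1 Introduction

A Looped Language Model (LoopLM) gains depth by reusing its weights. Its KV cache is not reused: each loop writes new keys and values. At long contexts, this memory can outweigh the saving in parameters.

Zhu et al. [1] tested a direct remedy on their four-loop Ouro models. Keeping only the last loop's cache during decoding moved GSM8K accuracy from 78.92 to 78.85, while reusing caches during prefilling cost more than ten points. Other work trains models to share caches from the start [2–5]. Experiments cannot tell whether the remaining losses come from a poor sharing rule or from sharing itself. We therefore ask:

> **Can a LoopLM keep the power of its loops with a cache whose size per token does not depend on their number?**

There are two reasons to expect so. First, the cache is a function of the prompt, so later loops add no information to it. Second, a last-loop entry can build on the last-loop entries of all earlier tokens. It may therefore hold the outcome of a far deeper computation than any ordinary entry. A lower bound must allow both the whole prompt and unlimited preprocessing.

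We prove such a bound, and in the worst case the answer is no.

### Our Contribution

All results concern decoders with the same cache budget at every position, bounded attention state, and no errors. The context is long compared with $T$.

- **At equal depth, almost every cache is needed.** Some tasks solved in $T$ loops require $T-2$ entries' worth of cache per token from any decoder with $T$ attention steps (Theorem 1). This already excludes a single shared cache at $T=4$.
- **An exact exchange rate on a family of tasks.** We determine the optimal number of steps at integer cache budgets. Saving a constant fraction of the cache can cost a constant fraction more steps (Theorem 2).
- **A constant factor in depth is not enough.** For multi-query LoopLMs, a constant number of caches can cost $\Omega(T\log T)$ steps (Theorem 3).

To our knowledge, these are the first lower bounds that cover last-loop sharing and arbitrary learned sharing rules.

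## 2 Related Works

**Perspective 1: Sharing as a Design Choice.** Caches have been shared across loops without retraining [1, 6, 7], across loops during training [2–5], and across the layers of non-looped models [8]. Bottlenecks of looping with frozen keys and values are studied in [9]. Haris and Onak [10] prove space lower bounds for attention by showing that information about the input must be retained. Arguments of that kind stop applying once the prompt is stored, which is where our question begins.

**Perspective 2: Attention as Communication.** Pointer chasing is the classical source of lower bounds on rounds [11], and it has been applied to sequence models [12]. The closest work is the depth lower bound of Chen, Peng and Wu [13] for decoder-only transformers. We take two ideas from it: context segments of rapidly decreasing length, and a query that helps select each hop. From Viola and Wigderson [14] we take the idea of reusing one message across many instances of tree pointer jumping.

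The bound in [13] limits the depth used on the context and does not distinguish constant factors in width. Cache sharing changes memory by only a factor of $T$, and it lifts that depth limit. Our new ingredients are a task that makes use of almost every loop's cache and a counting argument that is sharp in the leading constant.

## 3 Decoding with a Shared Cache

A prompt consists of $n$ context tokens $x_1,\dots,x_n$ followed by one query token.

### 3.1 The Reference LoopLM

The reference model embeds each token and applies one block $T$ times. The block has causal softmax attention and a ReLU MLP with one hidden layer. Both have residual connections, and there is no normalization. The query heads share one KV head.

In loop $t$, a token attends to the keys and values of loop $t$. In our constructions each key–value pair is a string of $c$ bits. The full cache thus takes $Tc$ bits per token.

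### 3.2 Decoders with a Cache Budget

**Definition 1.** An *$(S,w,R)$-decoder* is a deterministic procedure with two parts.

- **Writing.** Position $i$ stores an entry $E_i$, which is an arbitrary function of $x_1,\dots,x_i$. Its length $S_i$ is fixed in advance, and $\sum_i\max(S_i-S,0)\le w$.
- **Reading.** Given the query, the decoder makes $R$ *reads*. A read scans $(x_1,E_1),\dots,(x_n,E_n)$ from left to right with $w$ bits of state. Its result is the final state. The transition rule may depend arbitrarily on the position, the query and earlier results. The answer is a function of the query and the $R$ results.

One finite-precision attention layer is one read, since a scan can maintain each head's softmax numerator and denominator. This holds both for left-to-right floating-point accumulation and for exact sums of fixed-point terms. With $H$ heads of dimension $d$ and $p$-bit numbers, $w=O(Hd(p+\log n))$ suffices. MLPs and normalization are unrestricted. For a looped one-layer block, $R$ is the number of loops.

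The definition covers the first-step, last-step and averaged caches of [1], as well as quantization and learned compression. The extra $w$ bits allow full caches for a few sink tokens and a short recent window. Weights need not be tied, so cross-layer sharing is also covered.

**Definition 2.** A family of tasks with unbounded context length $n$ is *$(T,s,R_0)$-hard* if both conditions hold.

1. A reference LoopLM answers every prompt correctly in $T$ loops. Its tokens and its cache entries have $c=\Theta(\log n)$ bits.
2. For some $\delta>0$ and all large $n$ in the family, every $(sc,n^\delta,R)$-decoder that answers every prompt correctly has $R\ge R_0$.

## 4 Understanding the Cost of Sharing

### 4.1 Fewer Caches Require More Loops

**Theorem 1 (Equal depth).** For $T\ge3$ and $0<s<T-2$, there is a $(T,s,T+1)$-hard family.

**Theorem 2 (Exchange rate).** Let $P\ge1$ and $G\ge0$ be integers with $P+G\le T-2$, and let $0<s\le P$. There is a $(T,s,R_0)$-hard family with
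$$R_0=T+G-\lfloor Gs/P\rfloor .$$
If $s$ is an integer, an $(sc,O(c),R_0)$-decoder solves this family.

For $0<s<T-2$, taking $P=\lceil\sqrt{s(T-2)}\,\rceil$ and $G=T-2-P$ gives
$$R_0\ \ge\ T+\big(\sqrt{T-2}-\sqrt s\,\big)^2-1 .$$

In Theorems 1 and 2, the reference model has two query heads and hidden width $O(c)$, with an absolute constant. Giving each head its own keys and values doubles $c$. The theorems then hold for ordinary multi-head attention with the cache thresholds halved.

**Theorem 3 (Superlinear cost).** Let $s\ge1$, and suppose $P=\lfloor T/3\rfloor\ge128s$. There is a $(T,s,R_0)$-hard family with
$$R_0=T+\frac{P\log P}{4\log(128s)} .$$
Its reference model has $O(T\log T)$ query heads.

Consequently, a method that handles all reference LoopLMs within $CT$ reads needs $T^{\Omega(1/C)}$ entries per token as $T$ grows. The table summarizes the bounds. Different rows use different tasks.

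| Cache entries per token | Sequential attention steps |
|---|---|
| $T$ | $T$ suffice |
| fewer than $T-2$ | at least $T+1$ |
| $\theta T$, for fixed $\theta<1$ | at least $\big(1+(1-\sqrt\theta)^2-o(1)\big)T$ |
| $o(T)$ | at least $(2-o(1))T$ |
| $O(1)$ | $\Omega(T\log T)$ |

The proofs are in the appendices.

### 4.2 Discussion: What the Extra Caches Hold

**A token can offer a different shortcut in each loop.** Our contexts contain lookup tables and blank tokens. A blank token composes lookups in advance and exposes a new batch of outcomes in each loop. Different queries reach it in different loops, and each finds the batch it needs. A small shared cache has room for only some batches. The other queries must make the lookups one after another.

**Coding does not help.** A decoder could store parities of shortcuts, or pieces to be combined with information from other tokens. Theorem 2 shows that on its tasks no encoding does better than storing $s$ batches outright.

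**Scope.** These are worst-case statements, and they are consistent with the small benchmark losses in [1]. The constants, including $1/\delta$, depend on the task parameters and are large. We prove nothing about decoders that may err.

The budget applies to each position, and this matters. Blank tokens form a vanishing fraction of our contexts, so a policy that gives only them full caches escapes the bound. We do not bound total memory under arbitrary allocation. We also do not know whether $T\log T$ is the true worst-case cost of a single cache.

## 5 Conclusion

The caches of different loops contain no information beyond the prompt, but they store computation that takes time to repeat. In the worst case, a decoder with a uniform cache budget needs nearly all of them to match a LoopLM at equal depth. A constant number of them cannot be made up for by a constant factor in depth. The proof leaves open policies that vary the number of retained loops from token to token.

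## References

[1] R.-J. Zhu et al. Scaling latent reasoning via looped language models. arXiv:2510.25741.

[2] B. Wu et al. Parallel loop transformer for efficient test-time computation scaling. arXiv:2510.24824.

[3] G. Monea et al. The surprising effectiveness of shared memory in looped transformers. arXiv:2610.02383.

[4] A. Kirsch. LSTM-style looped transformers with shared KV caches. arXiv:2610.33360.

[5] D. Zheng et al. Breaking the KV cache bottleneck in looped transformers with shared token latents. arXiv:2611.39694.

[6] J. Geiping et al. Scaling up test-time compute with latent reasoning: a recurrent depth approach. arXiv:2502.05171.

[7] T. Zhou et al. LoopKV: loop-aware KV cache compression for serving looped transformers. arXiv:2611.04137.

[8] W. Brandon et al. Reducing transformer key-value cache size with cross-layer attention. arXiv:2405.12981.

[9] Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433.

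[10] T. Haris and K. Onak. Compression barriers for autoregressive transformers. arXiv:2502.15955.

[11] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[12] C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

[13] L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[14] E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.

## Appendix A: The Task and Its LoopLM

### A.1 Staggered Multi-hop Lookup

**Parameters.** Fix integers $T$, $P\ge1$, $G\ge0$ and $q\ge2$ with $q+P+G\le T+1$. Let $q-1,\lambda,D,\Lambda$ be powers of two with $q-1\le D\le\Lambda$. All of these are constants. The only growing parameter is $e$. A *symbol* is an $e$-bit string, and $b=2^e$. Put
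$$h=T+G(q-1),\qquad K=h+P-1 .$$

**Levels.** Split the levels $1,\dots,K$ into $P+T-1$ consecutive *blocks*. For $1\le g\le G$, block number $P+q+g-1$ has $q$ levels and is called *stage $g$*. Every other block has one level. A level is *inner* if it lies in a stage and is not that stage's first level. Set $\lambda_j=\lambda$ for inner $j$, and $\lambda_j=\Lambda$ otherwise.

**Tables.** An *offset* is a number $o\in\{0,\dots,P-1\}$. A *guide* for level $j$ is a number $\gamma_j\in[\lambda_j]$. Table $f_j$ assigns a symbol to each *index*
$$(o,\ y_0,\dots,y_{j-1},\ \gamma_1,\dots,\gamma_j),$$
where the $y_i$ are symbols. There are $N_j=Pb^j\lambda_1\cdots\lambda_j$ indices.

**Queries.** Offset $o$ has *first level* $a=P-o$ and *last level* $z=a+h-1$. A query gives $o$, all guides $\gamma=(\gamma_1,\dots,\gamma_K)$, and symbols $y_0,\dots,y_{a-1}$. Its answer is $y_z$, where
$$y_j=f_j(o,y_{<j},\gamma_{\le j})\qquad(a\le j\le z).$$
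Each query crosses exactly $T$ blocks, and stage $g$ is its $(q+o+g)$-th block. If $q+P+G\le T$, no last level lies in a stage.

**Input format.** The context consists of segments $K,K-1,\dots,1$, in that order. Segment $j$ lists $f_j$ in $N_j/D$ *table tokens*. Each holds the symbols at $D$ indices that differ only in their last $\log_2D$ guide bits.

If $j$ is the first level of a stage, segment $j$ ends with *blank tokens*. A *route* is a tuple $(y_{<j},\gamma_{\le j+q-1})$. A route and an offset determine a *shortcut* $(y_{j+1},\dots,y_{j+q-1})$. Group the routes into batches of $D/(q-1)$ that differ only in their last guide bits. There is one blank token per batch, so their number is
$$\frac{N_j}{D}\cdot\frac{(q-1)\lambda^{q-1}}{P}.\tag{1}$$

Every token has a distinct *name* recording its type, its level and the indices or routes it stands for. The name of the query token is the query. For large $e$, names fit in $(K+1)e$ bits, so tokens fit in
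$$c=(D+K+1)e$$
bits. Since $n=\Theta(b^K)$, we have $c=\Theta(\log n)$.

### A.2 Construction

**Lemma 1.** A reference LoopLM with $T$ loops, $c$-bit entries and at most $2D$ query heads solves the task. If $q=2$ and $\lambda=D$, two heads and hidden width $O(c)$ suffice.

*Proof.* A token's key is its name, and its value is a register of $D$ symbols. A table token keeps its own symbols there.

**One attention step.** Encode keys and requested names as $\pm1$ vectors, and scale scores by $\ln(4n+4)$. A head then puts weight at least $3/4$ on the requested token. It returns each bit of that token's value with error at most $1/4$, into a buffer that was zero. Unused heads request their own token.

**Schedule.** Consider a blank token of stage $g$. For offset $o$, it follows its routes through the stage's $q$ tables in loops $o+g,\dots,o+g+q-1$, one table per loop. These tables precede it in the context. It then writes the shortcuts, which are $D$ symbols in all, to its value register. They form its cached value in loop $q+o+g$.

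At most $q$ offsets are in progress at once, so $qD/(q-1)\le2D$ heads suffice. If $q=2$ and $\lambda=D$, all routes of a batch request the same table token at each step. Two heads and an absolute constant number of $c$-bit registers then suffice.

The query token crosses one block per loop. One head fetches the symbol of the block's first level from its table. If the block is stage $g$, a second head fetches the shortcut from the appropriate blank token. This happens in loop $q+o+g$, when that shortcut is exposed. After $T$ loops the query token holds $y_z$.

**One MLP step.** Call the type, level, offset, guides and loop counter the *control bits*. Their number does not depend on $e$. Given them, each new state bit is either a constant or a rounded copy of one coordinate $v\in[0,\frac14]\cup[\frac34,1]$.

For one setting of the control bits, let $\Delta$ be its Hamming distance from the actual setting. This is an affine function of the state. The expression
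$$\mathrm{ReLU}(2v-\tfrac12-2\Delta)-\mathrm{ReLU}(2v-\tfrac32-2\Delta)$$
equals the rounded bit when $\Delta=0$, and equals $0$ otherwise. Summing over settings gives the new state with one hidden layer. All coordinates are nonnegative, so further ReLU units cancel the residual. The embedding initializes the registers for loop 1. ∎

## Appendix B: A Lower Bound for Arbitrary Caches

Consider a decoder whose entries in segment $j$ total at most $\sigma_jN_je+w$ bits, for constants $\sigma_j$. Fix a set $J$ of levels that contains no last level. Define $\alpha_1=0$ and
$$\alpha_{j+1}=\begin{cases}(\sigma_j+1)/\lambda_{j+1},&j\notin J,\\[2pt](2\sigma_j+2+\alpha_j)/\lambda_{j+1},&j\in J.\end{cases}\tag{2}$$

**Proposition 2.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large $e$. If the decoder answers every prompt correctly, with $w\le n^\delta$ and $R<h$, then
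$$(h-R)\Big(1-\varepsilon-\sum_{j\notin J}\alpha_j\Big)\ \le\ \varepsilon+\sum_{j\in J}\alpha_j .\tag{3}$$

The proof moves through the levels while keeping a short description of many partial executions. If many tables $f_j$ have the same description, they issue the same next read. One recorded scan state then advances all their executions. The next lemma shows that such tables can still lead to many different symbols.

### B.1 Large Sets of Tables Are Spread Out

**Lemma 3.** Let $A_1,\dots,A_N$ be sets of at least $\eta b$ symbols each. Let $F\subseteq\prod_xA_x$ have density at least $b^{-\alpha N}$, and let $B<b$. There are $f^1,\dots,f^B\in F$ with
$$\sum_x\big|\{f^1(x),\dots,f^B(x)\}\big|\ge(1-\beta)BN,\qquad\beta=\alpha+\frac{\log_2(2B/\eta)}{e}.$$

*Proof.* We may assume $\beta<1$. Choose the tables one at a time. The number of tables that repeat an earlier value at more than $\beta N$ indices is less than
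$$2^N(B/b)^{\beta N}b^N\le(2B)^Nb^{(1-\beta)N}=(\eta b)^Nb^{-\alpha N}\le|F|.$$
So some member of $F$ takes a new value at $(1-\beta)N$ or more indices. ∎

### B.2 Proof of Proposition 2

Put $\eta=\varepsilon/(6K)$, $B=2^{\lfloor\eta e\rfloor}$ and $\delta=\eta/(K+1)$. For large $e$ we have $w\le B$ and $\log_2(2B/\eta)\le2\eta e$. Let any reads after the $R$-th return a constant. All asymptotic notation refers to $e\to\infty$.

**Threads.** A *thread* at level $j\in\{1,\dots,K+1\}$ is a tuple $(o,\gamma,y_{<j})$. It is *waiting* if $j<a$, *active* if $a\le j\le z$, and *finished* if $j>z$. An active thread determines a query, namely $(o,\gamma,y_{<a})$.

For $j\le K$, a thread has the index $(o,y_{<j},\gamma_{\le j})$ in table $j$. It also has $b$ children, one for each symbol $y_j$. Every index belongs to the same constant number of threads.

**Certificates.** Fix the tables $f_{\ge j}$. A *completion* is a choice of $f_{<j}$, together with the cache entries of segments $j-1,\dots,1$ in the resulting context.

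A *certificate* for $f_{\ge j}$ marks each level-$j$ thread as dead, or as alive with a *lag* $\ell\in\{0,\dots,h\}$. Living threads must meet these conditions.

1. A waiting thread has lag $0$ and is assigned some completion.
2. An active thread has $\ell\le j-a$. It is assigned a completion in which its query produces its symbols $y_a,\dots,y_{j-1}$. The certificate also lists the results of the first $j-a-\ell$ reads on that prompt.
3. A finished thread has $\ell\ge h-R$.

The *pattern* of a certificate is its list of marks and lags. The *mean lag* is taken over all threads, with dead threads counted as $0$.

**Claim.** For each $j\le K+1$, one can choose a certificate $C(f_{\ge j})$ for every $f_{\ge j}$ so that:

- (a) its dead fraction is at most $\sum_{i<j,\ i\notin J}\alpha_i+6\eta(j-1)$;
- (b) its mean lag is at most $\sum_{i<j,\ i\in J}\alpha_i+6\eta(j-1)$;
- (c) if $j\le K$, at most $b^{(\alpha_j+o(1))N_j}$ distinct certificates are chosen.

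At level $K+1$ all threads are finished. Their mean lag is therefore at least $h-R$ times the living fraction, so (a) and (b) give (3).

It remains to prove the claim. At level 1, let every thread be alive with lag $0$ and the empty completion. This one certificate serves all inputs. Now assume the claim at level $j\le K$, and fix $f_{>j}$.

**Choosing tables.** We form $\lfloor(1-\eta)b/B\rfloor$ *groups* in turn. At every index $x$, each group is allotted exactly $B$ symbols not allotted before. Let $A_x$ be the set of symbols still available when a group is formed. Then $|A_x|\ge\eta b$.

There are $2^{O(N_j)}\le b^{\eta N_j}$ patterns. Hence some set $F_1\subseteq\prod_xA_x$ of density at least $b^{-\eta N_j}$ consists of tables $f_j$ whose certificates $C(f_j,f_{>j})$ have one common pattern. By (c), some $F_2\subseteq F_1$ has density at least $b^{-(\alpha_j+2\eta)N_j}$ in $\prod_xA_x$ and one common certificate.

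Apply Lemma 3 to $F_2$ to obtain $B$ *shared tables*. On average over $x$, they take at least $(1-\alpha_j-4\eta)B$ distinct values. If $j\in J$, also apply it to $F_1$ to obtain $B$ *private tables*. These take at least $(1-3\eta)B$ distinct values on average.

At each $x$, allot all values of the shared tables first. Add values of private tables while there is room. Then add *filler* symbols from $A_x$ until there are $B$. Break all ties by a fixed rule. The pairs (index, allotted symbol) of the group satisfy the following.

- If $j\notin J$, at most a fraction $\alpha_j+4\eta$ are filler.
- If $j\in J$, at most a fraction $3\eta$ are filler, and at most a fraction $\alpha_j+4\eta$ are private.

**Building the next certificate.** Consider the child with symbol $y$ of a thread with index $x$. If $y$ was never allotted at $x$, the child is dead. Otherwise, look up the parent in the pattern of the group to which $y$ was allotted.

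A child of a dead parent is dead. A child of a living finished parent keeps its lag. A child of a living waiting parent has lag $0$. It takes the parent's completion in the common certificate, extended by the first shared table and that table's cache entries for segment $j$. If this child is active, it needs no read results.

Now let the parent be alive and active, with lag $\ell$ and $r=j-a-\ell$ listed reads.

- *$y$ is filler.* The child is dead.
- *$y$ comes from a private table $f$.* Extend the parent's completion in $C(f,f_{>j})$ by $f$ and its cache entries for segment $j$. Keep the $r$ results, and give the child lag $\ell+1$. Here $j\in J$, so the child is still active.
- *$y$ comes from a shared table $f$.* Extend the parent's completion in the common certificate in the same way, and keep the lag $\ell$. If $j<z$, also list the result of read $r+1$.

In the last case with $j=z$, the child is finished, and we must check condition 3. Here $r=h-1-\ell$, so the condition holds if $r<R$.

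Suppose instead that $r\ge R$. The common certificate then fixes the decoder's answer to this query. With any shared table $f$, the correct answer is $f(x)$. So all shared tables agree at $x$, and only one of the parent's $B$ children in this group is of the shared kind. Declare that child dead.

**Dead fraction and lag.** Each group accounts for exactly $B$ children of every thread, and its pattern satisfies (a) and (b) at level $j$. New deaths have three sources: filler, unallotted symbols, and the rule just stated. The last two contribute at most $\eta+B/b+1/B\le2\eta$. So the bound on the dead fraction grows by at most $\alpha_j+6\eta$ if $j\notin J$, and by at most $6\eta$ if $j\in J$. Lags grow only at private symbols, and only by one. This proves (a) and (b).

**Counting certificates.** Consider read $r+1$ of an active thread in a group's common certificate. Its transition rule is fixed by the query and the $r$ listed results. The tokens and cache entries before segment $j$ depend only on $f_{>j}$. Therefore the state in which this scan enters segment $j$ is *the same for all shared tables of the group*. Given that state, the rest of the scan can be computed from the extended completion.

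The new certificate is thus determined by the following data, without knowledge of $f_{>j}$.

- For each group, its common certificate and one $w$-bit state per thread. This takes $(b/B)\cdot O(N_j(e+w))=o(bN_je)$ bits, since $w\le B$.
- At most $b$ shared tables, each with its cache entries for segment $j$. This takes at most $(\sigma_j+1+o(1))\,bN_je$ bits.
- If $j\in J$, at most $b$ private tables, each with its cache entries and its certificate. This takes at most $(\sigma_j+1+\alpha_j+o(1))\,bN_je$ bits.

The allotment is a function of the tables and costs nothing more. For $j<K$ we have $N_{j+1}=b\lambda_{j+1}N_j$. By (2), the total is at most $(\alpha_{j+1}+o(1))N_{j+1}e$ bits. This proves (c), the claim and the proposition. ∎

## Appendix C: Proofs of the Theorems

Lemma 1 supplies the reference model in every case. For an $(sc,w,R)$-decoder, put $\bar s=s\big(1+(K+1)/D\big)$, so that $sc=\bar sDe$. By (1), we may take
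$$\sigma_j=\begin{cases}\bar s\,\big(1+(q-1)\lambda^{q-1}/P\big),&j\text{ is the first level of a stage},\\ \bar s,&\text{otherwise.}\end{cases}$$

We take $J$ to be either empty or the set of inner levels. In both cases the $\alpha_j$ at inner levels do not depend on $\Lambda$. All other $\alpha_j$ tend to $0$ as $\Lambda\to\infty$. We choose $\Lambda$ large and $\varepsilon$ small after fixing the other constants.

When $q=2$ and $\lambda=D$, every inner level has
$$\alpha_j=\frac{\bar s+1}{D}+\frac{\bar s}{P}\ \longrightarrow\ \frac sP\qquad(D\to\infty).\tag{4}$$

**Proof of Theorem 1.** Take $q=2$, $\lambda=D$, $G=1$, $P=T-2$ and $J=\varnothing$. Since $s<P$, (4) lets us arrange $\sum_j\alpha_j<1-2\varepsilon$. If $R<h$, the left side of (3) then exceeds $\varepsilon$, a contradiction. Hence $R\ge h=T+1$. ∎

**Proof of Theorem 2.** Take $q=2$ and $\lambda=D$, so $h=T+G$. Let $J$ be the set of inner levels. It contains no last level, because $q+P+G\le T$. By (3) and (4), we can choose the constants so that $h-R$ is at most $Gs/P$ plus an arbitrarily small amount. Since $h-R$ is an integer, $h-R\le\lfloor Gs/P\rfloor$.

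For the matching decoder, let $s$ be an integer. Each blank token of stage $g$ stores its shortcuts for the offsets $(g-1)s,\dots,gs-1$ modulo $P$. Every offset is then stored in at least $\lfloor Gs/P\rfloor$ stages. A query uses one read per block, plus one more at each stage that lacks its offset. Each read retrieves at most two items of $c$ bits. ∎

**Proof of Theorem 3.** Take $G=P=\lfloor T/3\rfloor$, and let $\lambda$ be the power of two in $[32s,64s)$. Let $u$ be the largest power of two with $(128s)^u\le P$, and put $q=u+1$. Then
$$q\le P,\qquad u\lambda^u\le(2\lambda)^u\le P,\qquad u\ge\frac{\log P}{2\log(128s)} .$$

Let $D$ be the least power of two that is at least $K+1$. Then $\bar s\le2s$, and the reference model has $O(K)=O(T\log T)$ heads. Let $J$ be the set of inner levels, which is allowed since $q+P+G\le T$.

At the first inner level of a stage,
$$\alpha_j=\frac{\bar s+1}{\lambda}+\frac{\bar s}{\lambda}\cdot\frac{u\lambda^u}{P}\le\frac5{32}.$$
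At each later inner level, induction gives $\alpha_j\le(4s+2+\frac14)/(32s)<\frac14$.

There are $Gu$ inner levels, so (3) gives $h-R\le Gu/2$ for large $\Lambda$ and small $\varepsilon$. Since $h=T+Gu$,
$$R\ \ge\ T+\frac{Gu}{2}\ \ge\ T+\frac{P\log P}{4\log(128s)} .\qquad∎$$
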